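# Uniform Convergence Bounds for Distribution Functions in Codec Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A codec that is good on average can still fail on many inputs, so a user needs the whole distribution of each quality criterion. We bound the cost of learning these distributions from $m$ i.i.d. samples, uniformly over an arbitrary countable family. The bounds are sharp up to constants, which we do not compute.

In Kolmogorov distance the cost is a log-star factor. If each single quantile level can be learned across the family with expected error $w/\sqrt m$, where $w\ge1$, then all levels can be learned with expected error $O(w\log^*m/\sqrt m)$. One fixed family has error $O(1/\sqrt m)$ at every level, yet every valid simultaneous confidence band for it has width $\Omega(\log^*m/\sqrt m)$.

In 1-Wasserstein distance there is no such factor. For integrable functions, the expected uniform error is equivalent to the uniform error of the *means* plus the error of the worst *single* function. For the joint law of two bounded criteria, the second term is replaced by the Ajtai–Komlós–Tusnády rate $\sqrt{\log m/m}$.

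## 1 Introduction

A streaming service chooses a codec by encoding sample clips and comparing scores such as perceptual quality and compression ratio. Sanford, Cousins and Upfal [22] treat this as a learning problem. They use the *empirical maximum discrepancy* (EMD) to bound the mean scores of all codecs at once, with bounds that adapt to the data and to similarities between codecs. They point out that means can hide occasional severe failures, and propose learning every codec's distribution function so that selection can respect tail constraints.

Validity is easy to obtain: apply the EMD bound to the family of all threshold indicators. The harder question is how large the error really is. For one function, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [14, 19] shows that the entire distribution function costs no more, up to a constant, than its value at the median. Does anything similar hold for a family? Is uniformity over codecs *and* over features of their distributions more expensive than each kind of uniformity alone?

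We answer this for the two standard distances between distribution functions, and the answers differ. Our contributions are the following.

1. We prove a **uniform DKW inequality** for arbitrary countable families. All quantile levels together cost at most a log-star factor more than the hardest level. We determine the worst-case factor jointly in the sample size, the family size and the single-level error (Theorem 3.1).
2. We show that **no valid confidence band avoids this factor**, whatever estimator it uses.
3. We give a **two-sided formula for the uniform Wasserstein error** of any countable family of integrable functions (Theorem 4.1). It rests on a contraction principle that holds for all Lipschitz maps simultaneously. It also determines, up to constants, the expected max-sliced 1-Wasserstein error in every separable Banach space.
4. We prove a **uniform Ajtai–Komlós–Tusnády theorem** for joint laws of bounded criteria (Theorem 4.3).
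5. We deduce that, for bounded criteria, the EMD already computed for the means certifies tail risks chosen after seeing the data (Theorem 5.1).

## 2 Background

### 2.1 Uniform Convergence and the Empirical Maximum Discrepancy

Let $x_1,\dots,x_m$ be i.i.d. from $P$, with empirical measure $P_m$. Let $\mathcal H$ be a countable family of measurable real functions, each of which can be read as one criterion of one codec. Write $F_h$ and $\hat F_h$ for the true and empirical distribution functions of $h$. The letters $C,c$ denote positive universal constants that may change between lines, and subscripts indicate dependence on a parameter. The $\sigma_i$ are independent uniform signs, and $|\cdot|$ is the Euclidean norm.

For integrable functions, the uniform error of the means is
$$A_m=\mathbb E\sup_{h\in\mathcal H}|P_mh-Ph|.$$
For even $m$, the EMD of Bartlett, Boucheron and Lugosi [4] is
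$$\tilde{\mathfrak D}_m(\mathcal H)=\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m(-1)^ih(x_i).$$

To compare functions at a common quantile level, let $U_h=F_h(h(x))$. If $F_h$ has jumps, attach an independent uniform variable to each sample and use it to interpolate across the jump. Then $U_h$ is uniform on $[0,1]$, and $\{h\le t\}=\{U_h\le F_h(t)\}$ almost surely for each $t$. Define
$$D_m(p)=\mathbb E\sup_{h}\big|P_m(U_h\le p)-p\big|,\qquad D_m=\mathbb E\sup_h\|\hat F_h-F_h\|_\infty .$$
When the $F_h$ are continuous, $D_m(p)\le D_m$.

### 2.2 On Union Bounds

McDiarmid's inequality and a union bound over a grid of $m$ levels give
$$D_m\le\sup_pD_m(p)+C\sqrt{\ln(2m)/m}.\tag{1}$$
This loses the parametric rate even for a single function. The DKW inequality suggests that the logarithm can simply be deleted. Theorem 3.1 shows that it cannot, and identifies what replaces it.

### 2.3 Distribution Functions and Risk

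Leqi et al. [17] bound uniform Kolmogorov error by the Rademacher complexity of the threshold family and by a permutation complexity. Bartl and Mendelson [3] prove a uniform DKW inequality in terms of chaining functionals, under regularity assumptions on the family. Lee, Park and Shin [16] obtain Rademacher bounds for a given risk measure. Theorem 3.1 instead compares all levels with a single level, and assumes no regularity.

The distance $\|\hat F_h-F_h\|_1$ is the 1-Wasserstein distance $\mathcal W_1$ between the empirical and true laws of $h$. For one function, its behavior is well understood [7, 12].

The closest earlier result to Theorem 4.1 is due to Boedihardjo [9]. He bounds the max-sliced 1-Wasserstein error in a Banach space by a Gaussian average plus a weak second-moment term carrying a factor $\sqrt{\log m}$. In Hilbert space he obtains the rate $m^{-1/2}$ when the norm has a moment of order above two. We borrow his idea of chaining over the functions and the Lipschitz test maps together. Maurer [20] and Chu and Raginsky [11] prove related chain rules. The latter use the Bednorz–Latała theorem, as we do.

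For one law on the square, the sharp worst-case rate $\sqrt{\log m/m}$ goes back to Ajtai, Komlós and Tusnády [1]; see [8, 23] for arbitrary laws. Niles-Weed and Rigollet [21] give bounds that are uniform over low-dimensional projections.

### 2.4 Tools

We use the standard symmetrization and desymmetrization inequalities [15], each with constant 2, and the following results.

**Kantorovich–Rubinstein duality.** Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions $\varphi:\mathbb R^r\to\mathbb R$ with $\varphi(0)=0$. For laws with finite first moments, $\mathcal W_1(\mu,\nu)=\sup_{\varphi\in \mathrm{Lip}}(\mu\varphi-\nu\varphi)$.

**Bousquet's inequality** [10]. Let $Y=\sup_f|\sum_if(x_i)|$, over countably many centered functions with $|f|\le1$ and variance at most $v$. With probability at least $1-e^{-t}$, we have $Y\le2\mathbb EY+\sqrt{2mvt}+4t/3$. Hence $N$ such variables, each of mean at most $\mu$, satisfy
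$$\mathbb E\max_{a\le N}Y_a\le2\mu+C\sqrt{mv\ln(2N)}+C\ln(2N).\tag{2}$$

**The Bednorz–Latała theorem** [5], combined with Talagrand's majorizing measure theorem [23]. Let $T\subset\mathbb R^d$ be finite, and put $b(T)=\mathbb E\max_{t\in T}|\langle\sigma,t\rangle|$. There are points $u_t$, forming a set $U$, and subsets $U_k\subseteq U$ with $|U_k|\le2^{2^k}$, such that for all $t\in T$ and $u\in U$,
$$\|t-u_t\|_1\le Cb(T),\qquad\sum_{k\ge0}2^{k/2}|u-\pi_ku|\le Cb(T).\tag{3}$$
Here $\pi_ku$ is a nearest point to $u$ in $U_k$.

**Dorronsoro's theorem** [13]. For a square $R$ of side $\ell(R)$ and area $|R|$, let $\lambda R$ be its concentric dilate. For 1-Lipschitz $\varphi:\mathbb R^2\to\mathbb R$, put
$$\beta(R)^2=\ell(R)^{-4}\min_{a\text{ affine}}\int_{5R}(\varphi-a)^2 .$$
Then every dyadic square $R_0$ satisfies
$$\sum_{R\subseteq R_0\text{ dyadic}}\beta(R)^2|R|\le C|R_0|.\tag{4}$$

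## 3 A Sharp Uniform DKW Inequality

Let $\log^*y$ be the number of applications of $\log_2$ needed to bring $y$ to at most 1. For $w\ge1$ and $K\in\{1,2,\dots,\infty\}$, define
$$\Lambda=1+\big(\log^*\min\{m,K\}-\log^*w\big)_+ .$$

A *valid band* is a rule that maps the sample to intervals $B_{h,t}$ such that, under every distribution, with probability at least $0.9$ we have $F_h(t)\in B_{h,t}$ for all $h$ and $t$. Its *width* is the supremum of the interval lengths.

**Theorem 3.1 (Log-Star Law).** *Let $w\ge1$.*

1. *If $|\mathcal H|\le K$ and $D_m(p)\le w/\sqrt m$ for every $p\in[0,1]$, then*
$$D_m\le C\,w\Lambda/\sqrt m .$$
2. *For each $K\ge e^{1024w^2}$ there are a distribution $P$ and a family of at most $K$ functions, each uniform on $[0,1]$ under $P$, such that*
$$D_m(p)\le Cw/\sqrt m\ \text{ for all }m,p,\qquad D_m\ge c\,w\Lambda/\sqrt m\ \text{ for all }m\ge1024w^2 .$$
3. *For this family and these sample sizes, every valid band has width at least $c\,w\Lambda/\sqrt m$ with probability at least $3/4$ under $P$.*

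Part 1 needs no assumption on tails, densities or dependence among the functions. For a single function it recovers the DKW rate. It improves the order of (1) when $w$ is small compared with $\sqrt{\ln m}$; for larger $w$ both bounds are $O(w/\sqrt m)$.

Part 2 matches part 1 in all three parameters. Its restrictions are natural, since $D_m(p)$ never exceeds $C\min\{1,\sqrt{\ln(2K)/m}\}$. With $w=1$ and $K=\infty$, it gives one fixed family for which every quantile level converges at the parametric rate, with a common constant, while
$$D_m\asymp\frac{\log^*m}{\sqrt m}.$$

Part 3 shows that the loss is not a defect of the empirical distribution function or of the EMD. On this family, the EMD bound for any one threshold has expected width $O(w/\sqrt m)$, but no method covers all thresholds at that width.

Both directions come from the same tower of scales. In the upper bound, passing from a grid of $N$ levels to one of $2^N$ levels costs one single-level error. In the lower bound, a tree of functions gains one single-level error at each such scale. The gains add along a branch, but a level fixed in advance sees only one of them. The proofs are in Appendices A.1 and A.2.

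## 4 Uniform Convergence in Wasserstein Distance

### 4.1 One Criterion

Define the uniform error and the error of the worst single function:
$$W_m=\mathbb E\sup_h\|\hat F_h-F_h\|_1,\qquad S_m=\sup_h\mathbb E\|\hat F_h-F_h\|_1 .$$

**Theorem 4.1 (Uniform Wasserstein Error).** *For every distribution, every countable family of integrable functions and every $m$,*
$$\max\{A_m,S_m\}\le W_m\le C(A_m+S_m).$$

Thus the size of the family matters only through its means. The term $S_m$ is a one-dimensional quantity, at most $m^{-1/2}\sup_h\int\sqrt{F_h(1-F_h)}$. The binomial estimate (7) below and monotone convergence give an exact criterion for the parametric rate:
$$\sup_m\sqrt m\,W_m<\infty\iff\sup_m\sqrt m\,A_m<\infty\ \text{ and }\ \sup_h\int\sqrt{F_h(1-F_h)}<\infty .$$

For an integrable random vector $X$ in a separable Banach space, take $\mathcal H$ to be a countable weak\*-dense subset of the dual unit ball. Then $W_m$ is the expected max-sliced error, and $A_m$ is the expected norm error of the sample mean. In Hilbert space, with covariance $\Sigma$ and any $q>2$, we obtain
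$$W_m\le\frac{C\sqrt{\operatorname{tr}\Sigma}+C_q\sup_{|v|\le1}\|\langle v,X-\mathbb EX\rangle\|_{L^q}}{\sqrt m}.$$
The norm of $X$ needs only a second moment.

The main step concerns finite sets of vectors. For $t\in\mathbb R^m$, let
$$\|t\|_*=\int_0^\infty\sqrt{\#\{i:|t_i|>s\}}\;ds .$$
This is a Lorentz norm, and $|t|\le\|t\|_*\le\|t\|_1$.

**Proposition 4.2 (Uniform Contraction).** *For every finite $T\subset\mathbb R^m$,*
$$\mathbb E\sup_{\varphi\in\mathrm{Lip}}\max_{t\in T}\sum_i\sigma_i\varphi(t_i)\le C\Big(b(T)+\max_{t\in T}\|t\|_*\Big).$$

The classical contraction principle [15] bounds the left side by $b(T)$ for a *fixed* $\varphi$. The proposition allows $\varphi$ to depend on the signs, at an additive cost that is already incurred by a single vector.

### 4.2 Several Criteria

Now let each $h$ take values in $[0,1]^r$. Let $W^{(r)}_m$ be the expected supremum over $h$ of the $\mathcal W_1$ distance between the empirical and true joint laws of $h$. Let $A_m$ refer to the family of all coordinate functions. Put
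$$\tau_1(m)=m^{-1/2},\qquad\tau_2(m)=\sqrt{\ln(2m)/m},\qquad\tau_r(m)=m^{-1/r}\quad(r\ge3).$$

**Theorem 4.3 (Uniform Matching Theorem).** *For every distribution and every countable family of functions into $[0,1]^r$,*
$$A_m\le W^{(r)}_m\le C_r\big(A_m+\tau_r(m)\big).$$

A single function with uniform law already has error of order $\tau_r(m)$; see [1, 23]. So the upper bound is of the exact order for any family containing such a function.

The difficult case is $r=2$, which covers the trade-off between quality and compression ratio. Supremum-norm nets of Lipschitz functions give only $\ln m/\sqrt m$ there. The proofs of this section are in Appendices A.3–A.5.

## 5 Codec Selection with Tail Constraints

Consider finitely many codecs and $r$ criteria with values in $[0,1]$. Let $\mathcal G$ contain one function for each pair of a codec and a criterion. An *objective* is a linear combination of one codec's criteria whose weights have $\ell_1$ norm at most 1.

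For $\alpha\in(0,1]$, write $\mathrm{CVaR}_\alpha(g)=\alpha^{-1}\int_{1-\alpha}^1F_g^{-1}$ for the mean of $g$ over its worst $\alpha$ fraction of inputs. A hat denotes the empirical version.

**Theorem 5.1 (Certificates from the EMD).** *Let $m$ be even and $\delta\in(0,1)$. Put $e=\tilde{\mathfrak D}_m(\mathcal G)_++\sqrt{\ln(2/\delta)/m}$, and let $\epsilon=Ce$ for a suitable universal $C$. Each of the following holds with probability at least $1-\delta$.*

1. *Every objective $g$ of every codec satisfies $\|\hat F_g-F_g\|_1\le\epsilon$. Consequently, for all $\alpha$, $t$ and $s>0$,*
$$\big|\widehat{\mathrm{CVaR}}_\alpha(g)-\mathrm{CVaR}_\alpha(g)\big|\le\epsilon/\alpha,\qquad P(g>t+s)\le P_m(g>t)+\epsilon/s .$$
2. *For every codec, the empirical and true joint laws of its criteria are within $C_r(e+\tau_r(m))$ in $\mathcal W_1$.*

*Proof.* Splitting the sample into halves and applying Jensen's inequality bounds each of $\mathbb E\sup_{\mathcal G}(P-P_m)g$ and $\mathbb E\sup_{\mathcal G}(P_m-P)g$ by $2\mathbb E\tilde{\mathfrak D}_m(\mathcal G)$. For any real numbers $a_g$ and any fixed $g_0$,
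$$\sup|a_g|\le\sup a_g+\sup(-a_g)+|a_{g_0}|.$$
Hence $A_m\le4\mathbb E\tilde{\mathfrak D}_m(\mathcal G)+1/(2\sqrt m)$.

The family of objectives has the same $A_m$ as $\mathcal G$, and by continuity we may restrict to rational weights. Each objective ranges over an interval of length at most 1, so $S_m\le1/(2\sqrt m)$. Theorems 4.1 and 4.3 now bound the expectations of the two uniform errors.

Changing one sample changes the EMD and the first error by at most $1/m$, and the second error by at most $\sqrt r/m$. McDiarmid's inequality gives both probability statements.

The CVaR bound follows from $\|\hat F_g^{-1}-F_g^{-1}\|_1=\|\hat F_g-F_g\|_1$. The tail bound follows by testing against the 1-Lipschitz function $y\mapsto\min\{s,(y-t)_+\}$. ∎

Part 1 lets a user choose preferences after seeing the data. Suppose the user wants to minimize $\mathrm{CVaR}_\alpha$ of one objective while keeping $\mathrm{CVaR}_{\alpha'}$ of another at most $b$. Following the conservative rule of [22], retain the codecs whose empirical constraint value is at most $b-\epsilon/\alpha'$, and return the empirically best one, if any remain. On the event in part 1, this codec is feasible. It is also within $2\epsilon/\alpha$ of every codec whose true constraint value is at most $b-2\epsilon/\alpha'$.

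## 6 Discussion and Open Questions

Learning distributions uniformly costs a log-star factor over the hardest quantile in Kolmogorov distance. In Wasserstein distance it costs only an additive term over the means.

The constants in Sections 4 and 5 come from the Bednorz–Latała theorem. Theorem 5.1 therefore settles a rate, but is not a numerical certificate as stated. A direct proof of Proposition 4.2 with a small constant would make it one.

Theorem 4.3 uses the worst-case single-function rate $\tau_r(m)$. We do not know whether, for $r\ge2$, this can be replaced by the actual error of the worst function in the family, as it can in Theorem 4.1.

## A Proofs

### A.1 The Log-Star Upper Bound

*Proof of Theorem 3.1, part 1.* Write
$$\Delta_h(p)=\sum_{i=1}^m\big(\mathbf 1\{U_h(x_i)\le p\}-p\big).$$
It suffices to bound $\mathbb E\sup_{h,p}|\Delta_h(p)|$ by $Cw\Lambda\sqrt m$.

Let $N_*$ be the least power of two that is at least $\min\{m,K\}$. Set
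$$N_0=1,\qquad N_1=\min\{2^{\lceil w^2\rceil},N_*\},\qquad N_{j+1}=\min\{2^{N_j},N_*\}\quad(j\ge1).$$
Let $J$ be the first index with $N_J=N_*$. If $J\ge2$, then $N_{J-1}<\min\{m,K\}$ and $\log^*N_{J-1}\ge\log^*w+J-2$. Thus $J\le2\Lambda$ in all cases.

Put $p_j=\lfloor pN_j\rfloor/N_j$. The grids are nested, so $p_{j+1}$ determines $p_j$. Also $\Delta_h(p_0)=0$ almost surely. For each of the $N_{j+1}+1$ values of $p_{j+1}$, consider
$$\sup_h|\Delta_h(p_{j+1})-\Delta_h(p_j)|.$$
Its mean is at most $2w\sqrt m$ by hypothesis. Its summands are centered indicators with variance at most $1/N_j$. By (2), the expected maximum over $p_{j+1}$ is at most
$$4w\sqrt m+C\sqrt{m\ln(4N_{j+1})/N_j}+C\ln(8m)\le Cw\sqrt m .$$
Here we used $\ln N_1\le2w^2$, and $\ln N_{j+1}\le N_j$ for $j\ge1$. Summing over $j<J$ bounds the expected supremum on the grid of size $N_*$ by $Cw\Lambda\sqrt m$.

If $N_*<m$, then $K\le N_*$. Continue by doubling the grid until its size is at least $m$. The step from $N$ to $2N$ involves at most $3N^2$ individual functions, each of variance at most $1/N$. By (2), it costs at most
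$$C\sqrt{m\ln(6N^2)/N}+C\ln(2m).$$
These costs sum to at most $C\sqrt m+C\ln^2(2m)\le C\sqrt m$.

Finally, on a grid of size at least $m$, monotonicity of distribution functions shows that $\sup_p|\Delta_h(p)|$ exceeds the grid maximum by at most 1. ∎

### A.2 The Log-Star Lower Bound

*Proof of Theorem 3.1, parts 2 and 3.*

**The family.** Define
$$\ell_1=\tfrac1{16},\qquad b_j=\lceil e^{w^2/\ell_j}\rceil,\qquad\ell_{j+1}=\ell_j/(4b_j).$$
Let $J$ be the largest $j$ with $1/\ell_{j+1}\le K$, with $J=\infty$ if $K=\infty$. The assumption on $K$ gives $J\ge1$.

Take a rooted tree of depth $J$ in which each node of depth $j-1$ has $b_j$ children. If $J$ is finite, the tree has at most $2\prod_{j\le J}b_j\le1/\ell_{J+1}\le K$ nodes.

Give each node $v$ of depth $j-1$ a left-open, right-closed interval $I_v$ of length $\ell_j$. The root $o$ gets $(0,1/16]$. The intervals of the children of $v$ partition the second quarter of $I_v$.

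Under $P$, a sample point consists of independent variables $Z_v$, one per node. The variable $Z_o$ is uniform on $(0,1]$, and $Z_u$ is uniform on $I_v$ when $u$ is a child of $v$. Set $h_o=Z_o$ and, for a child $u$ of $v$,
$$h_u=\begin{cases}Z_u&\text{if }h_v\in I_v,\\ h_v&\text{otherwise.}\end{cases}$$
Every $h_u$ is uniform on $(0,1]$. Let $\mathcal H$ consist of all these functions, and abbreviate $\Delta_{h_v}(p)$ to $\Delta_v$.

**Every single level is easy.** Fix $p$. The nodes $v$ with $p\in I_v$ form a path $v_0,v_1,\dots$ from the root, possibly empty. If $p\notin I_v$, then $\{h_u\le p\}=\{h_v\le p\}$ for every descendant $u$ of $v$. Therefore
$$\sup_v|\Delta_v|\le|\Delta_o|+\sum_j|\Delta_{v_j}-\Delta_{v_{j-1}}|+\sup_jY_j,\qquad Y_j=\max_{u\text{ child of }v_{j-1}}|\Delta_u-\Delta_{v_{j-1}}| .$$

Each difference at depth $j$ is a sum of $m$ independent centered variables in $[-1,1]$. These vanish off the event $\{h_{v_{j-1}}\in I_{v_{j-1}}\}$, which has probability $\ell_j$. So the first two terms have total expectation at most $\sqrt m\,(1+\sum_j\sqrt{\ell_j})\le2\sqrt m$.

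For indices with $\ell_j<w/\sqrt m$, use $\mathbb EY_j\le m\ell_j$. These bounds sum to at most $2w\sqrt m$.

For the remaining indices, put $t_j=\ln(2b_j)+j+t\le3w^2/\ell_j+t$. Bernstein's inequality and a union bound show that, with probability at least $1-e^{-t}$, all these indices satisfy
$$Y_j\le\sqrt{2m\ell_jt_j}+t_j\le Cw\sqrt m+\sqrt{2mt}+t .$$
Integrating in $t$ gives $D_m(p)\le Cw/\sqrt m$.

**The usable depth.** Suppose now that $m\ge1024w^2$. Let $d\ge1$ be the largest $j\le J$ with $\ell_j\ge w/\sqrt m$.

The numbers $y_j=w^2/\ell_j\ge16$ satisfy $y_{j+1}\ge e^{y_j}$ and $4y_{j+1}\le2^{4y_j}$. Hence $\log^*y_j\le\log^*w+j+C$.

If $d=J$, then $y_{d+2}>K$. Otherwise $y_{d+1}>\sqrt m$, so $y_{d+2}>m$. In either case $\log^*\min\{m,K\}\le\log^*w+d+C$. Since $d\ge1$, we conclude that
$$d\ge c\Lambda.\tag{5}$$

**Alternatives.** We use the standard second-moment argument with a random path in a tree, as in [2]. Put $\theta_j=w/(4\ell_j\sqrt m)$, so that $\sum_{j\le d}\theta_j\le1/3$.

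Fix a path $\gamma=(v_0,\dots,v_d)$ from the root. Set $s_j=0$ if $h_{v_{j-1}}\notin I_{v_{j-1}}$. Otherwise set $s_j=+1$ or $-1$ according as $Z_{v_j}$ lies in the left or right half of $I_{v_{j-1}}$. The products
$$q_{\gamma,k}=\prod_{j\le k}(1+\theta_js_j)$$
form a positive mean-one martingale under $P$, bounded by $e^{1/3}$. Let $Q_\gamma$ have density $q_{\gamma,d}$ with respect to $P$.

Let $G_j$ be the distribution function of $h_{v_j}$ under $Q_\gamma$, so that $G_0(p)=p$. Suppose $G_{j-1}$ has constant density $\kappa\ge1$ on $I_{v_{j-1}}=(a,a+\ell_j]$, as it does for $j=1$. Step $j$ redistributes the mass of this interval, with density $\kappa(1+\theta_j)$ on the left half and $\kappa(1-\theta_j)$ on the right half.

The interval $I_{v_j}$ lies in the second quarter of $I_{v_{j-1}}$. So the density is again constant and at least 1 there, and for $p\in I_{v_j}$,
$$G_j(p)=G_{j-1}(p)+\kappa\theta_j(p-a)\ge G_{j-1}(p)+\theta_j\ell_j/4 .$$
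By induction, any $p_\gamma\in I_{v_d}$ satisfies
$$Q_\gamma(h_{v_d}\le p_\gamma)-p_\gamma\ge\rho:=\frac{dw}{16\sqrt m}.\tag{6}$$

**The alternatives cannot be detected.** Since $q_{\gamma,k}^2\le2$,
$$Pq_{\gamma,k}^2\le1+2\sum_{j\le k}\theta_j^2\ell_j=1+\frac1{8m}\sum_{j\le k}y_j .$$
Suppose two paths agree exactly to depth $k$. Given the variables on their common part, their remaining factors are independent with mean one. Thus $P(q_{\gamma,d}\,q_{\gamma',d})=Pq_{\gamma,k}^2$.

Two independent uniform paths agree to depth $k$ with probability at most $\exp(-\sum_{j\le k}y_j)$. Let $\bar Q$ be the average of $Q_\gamma^{\otimes m}$ over paths. Then
$$\chi^2(\bar Q,P^{\otimes m})=\mathbb E_{\gamma,\gamma'}\big[P(q_{\gamma,d}\,q_{\gamma',d})\big]^m-1\le\sum_{k\ge1}e^{-\frac78\sum_{j\le k}y_j}\le\sum_{k\ge1}e^{-14k}.$$
In particular, $\bar Q$ and $P^{\otimes m}$ are within $0.01$ in total variation.

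**Conclusion.** A binomial variable is at least the integer part of its mean with probability at least $1/2$. Also $1/m\le\rho/2$. So by (6), the event
$$\sup_h\sup_{p\in[0,1]}|\hat F_h(p)-p|\ge\rho/2$$
has probability at least $1/2$ under each $Q_\gamma^{\otimes m}$, and hence at least $0.49$ under $P^{\otimes m}$. Together with (5), this proves part 2.

Part 3 follows by the usual reduction from intervals to tests [18]. Consider the event that a valid band has width less than $\rho$ and covers all the distribution functions under $P$. By (6), on this event the band fails to cover under $Q_\gamma$, for every $\gamma$. The event therefore has probability at most $0.1$ under $\bar Q$, and at most $0.11$ under $P^{\otimes m}$. Adding the probability $0.1$ of non-coverage under $P$, the width is less than $\rho$ with probability at most $0.21$. ∎

### A.3 Uniform Contraction

Throughout, let $k_*=\lceil\log_2m\rceil$.

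**Lemma A.1 (Chaining with Subspaces).** *Let $Y\subset\mathbb R^m$ be bounded and let $a\ge1$. For $0\le k\le k_*$, let $\mathcal E_k$ be a nonempty family of at most $2^{a2^k}$ subspaces, each of dimension at most $a2^k$. Let $d_k(y)$ be the distance from $y$ to their union. Then*
$$\mathbb E\sup_{y\in Y}\langle\sigma,y\rangle\le C_a\sup_{y\in Y}\Big(|y|+\sum_{k\le k_*}2^{k/2}d_k(y)\Big).$$

*Proof.* Put $\mathcal E_{-1}=\{\{0\}\}$. Let $\Xi$ be the maximum of $2^{-k/2}|\Pi_{E+E'}\sigma|$ over $0\le k\le k_*$, $E\in\mathcal E_k$ and $E'\in\mathcal E_{k-1}$, where $\Pi$ denotes orthogonal projection.

For a subspace of dimension $n$, a $1/2$-net of its unit sphere and Hoeffding's inequality give $\Pr(|\Pi\sigma|>t)\le5^ne^{-t^2/8}$. Thus
$$\Pr(\Xi>t)\le\sum_k\big(10^{2a}e^{-t^2/8}\big)^{2^k},$$
and so $\mathbb E\,\Xi\le C_a$.

Let $y_k$ be a nearest point to $y$ in $\bigcup\mathcal E_k$, so that $y_{-1}=0$ and $d_{-1}(y)=|y|$. Then
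$$\langle\sigma,y_k-y_{k-1}\rangle\le\Xi\,2^{k/2}\big(d_k(y)+d_{k-1}(y)\big),\qquad\langle\sigma,y-y_{k_*}\rangle\le2^{k_*/2}d_{k_*}(y).$$
Sum these inequalities and take expectations. ∎

**Lemma A.2 (Scalar Quantization).** *Let $\eta_k(u)$ be the distance from $u\in\mathbb R^m$ to the set of vectors with at most $12\cdot2^k$ distinct nonzero entries. Then $\sum_{k\ge0}2^{k/2}\eta_k(u)\le C\|u\|_*$.*

*Proof.* Divide the nonzero coordinates into shells $B_j=\{i:2^j\le|u_i|<2^{j+1}\}$, and put $a_j=2^j\sqrt{|B_j|}$. Integrating over $s\in[2^{j-1},2^j)$ in the definition of the norm gives $\sum_ja_j\le2\|u\|_*$. Sort these numbers as $a_{(1)}\ge a_{(2)}\ge\cdots$.

For a shell of rank $n\le2^k$, round its entries to $\lceil(2^k/n)^{2/3}\rceil$ evenly spaced values of each sign. Round all other shells to zero. This uses at most $4\sum_{n\le2^k}(2^k/n)^{2/3}\le12\cdot2^k$ values, and it gives
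$$\eta_k(u)^2\le4\sum_na_{(n)}^2\min\{1,(n/2^k)^{4/3}\}.$$
Grouping the ranks dyadically,
$$\eta_k(u)\le C\sum_{l\ge0}2^{l/2}a_{(2^l)}\min\{1,2^{2(l-k)/3}\}.$$
We have $\sum_k2^{k/2}\min\{1,2^{2(l-k)/3}\}\le C2^{l/2}$. The required sum is therefore at most $C\sum_l2^la_{(2^l)}\le C\sum_na_{(n)}$. ∎

*Proof of Proposition 4.2.* Apply (3), and let $\varphi$ act coordinatewise. Replacing $t$ by $u_t$ changes $\langle\sigma,\varphi(t)\rangle$ by at most $Cb(T)$. Moreover, $\|u_t\|_*\le\|t\|_*+Cb(T)$.

For each $u'\in U_k$, choose a vector $z$ attaining $\eta_k(u')$. Put into $\mathcal E_k$ the span of the indicators of the nonzero level sets of $z$. This subspace has dimension at most $12\cdot2^k$, and it contains $\varphi(z)$ for every $\varphi\in\mathrm{Lip}$.

Take $u'=\pi_ku$. Since $\eta_k$ is a distance function, it is 1-Lipschitz, and therefore
$$d_k(\varphi(u))\le|u-z|\le2|u-\pi_ku|+\eta_k(u).$$
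Also $|\varphi(u)|\le\|u\|_*$. Lemma A.1, applied to $\{\varphi(u):\varphi\in\mathrm{Lip},\,u\in U\}$, together with (3) and Lemma A.2, completes the proof. ∎

### A.4 The Wasserstein Formula

*Proof of Theorem 4.1.* The lower bound is immediate. For the upper bound, monotone convergence lets us assume that $\mathcal H$ is finite, so that $W_m<\infty$. All three quantities are unchanged by shifting each function by a constant. We may thus assume that 0 is a median of every $h$.

Let $Y$ be a centered binomial variable with variance $v$. Then $\mathbb EY^4\le v+3v^2$, and Hölder's inequality gives
$$\frac v{\sqrt{1+3v}}\le\mathbb E|Y|\le\sqrt v.\tag{7}$$

Put $\Psi(y)=\min\{y,\sqrt y\}$, which is subadditive. For success probability $q\le1/2$, (7) gives $\mathbb E|Y|\ge\Psi(mq)/4$. Apply this to both tails of $h$ and integrate. With $n_h(s)=mP(|h|>s)$, we obtain
$$\int_0^\infty\Psi(n_h(s))\,ds\le4mS_m.\tag{8}$$
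Since $\sqrt m\,q\le\Psi(mq)$ for $q\in[0,1]$, it follows that $\sqrt m\,|Ph|\le4mS_m$. Desymmetrization now gives
$$B:=\mathbb E\max_h\Big|\sum_i\sigma_ih(x_i)\Big|\le2mA_m+4mS_m.\tag{9}$$

Write $\mathbf h=(h(x_i))_{i\le m}$. Duality, symmetrization and Proposition 4.2, applied conditionally on the sample, give a universal $C_1$ with
$$mW_m\le C_1\Big(B+\mathbb E\max_h\|\mathbf h\|_*\Big).\tag{10}$$

It remains to bound the last term, which we do in terms of $W_m$ itself. Let $N_h(s)=\#\{i:|h(x_i)|>s\}$. For $L\ge2$, an integer $N\ge0$ and a real $n\ge0$,
$$\sqrt N\le\sqrt L\,\mathbf 1\{N\ge1\}+\sqrt2\,\Psi(n)+\frac2{\sqrt L}|N-n| .$$
The three terms cover, respectively, the cases $N\le L$, $L<N\le2n$, and $N>\max\{L,2n\}$.

Substitute $N=N_h(s)$ and $n=n_h(s)$, and integrate over $s$. The indicator integrates to $\max_i|h(x_i)|$, whose maximum over $h$ has expectation at most $B$. The second term is bounded by (8). The integral of $|N_h-n_h|$ is at most $m\|\hat F_h-F_h\|_1$. Hence
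$$\mathbb E\max_h\|\mathbf h\|_*\le\sqrt L\,B+4\sqrt2\,mS_m+\frac2{\sqrt L}\,mW_m .$$
Choose $\sqrt L=\max\{2,4C_1\}$ and insert this in (10). The term in $W_m$ can be absorbed on the left, and (9) finishes the proof. ∎

### A.5 The Uniform Matching Theorem

*Proof of Theorem 4.3.* Coordinate maps are 1-Lipschitz, which gives the lower bound. For the upper bound, assume that $\mathcal H$ is finite and rescale its values into $[0,1/2]^r$.

**Reduction.** Condition on the sample, and let $T=\{(h(x_i))_{i\le m}:h\in\mathcal H\}\subset\mathbb R^{rm}$. Desymmetrization in each coordinate gives $\mathbb E\,b(T)\le r(2mA_m+\sqrt m)$.

Apply (3), and project every block $u_i\in\mathbb R^r$ onto $[0,1/2]^r$. This preserves both bounds in (3). By duality and symmetrization, it suffices to prove
$$\mathbb E_\sigma\sup_{\varphi\in\mathrm{Lip},\,u\in U}\sum_i\sigma_i\varphi(u_i)\le C_r\big(b(T)+m\tau_r(m)\big).\tag{11}$$
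We apply Lemma A.1 to the vectors $\varphi(u)=(\varphi(u_i))_{i\le m}$, whose norms are at most $\sqrt{rm}$.

**The case $r\ne2$.** Partition $[0,1)^r$ into at most $C_r2^k$ cubes of side at most $2^{-k/r}$. For each $u'\in U_k$, put into $\mathcal E_k$ the space of vectors $(\psi(u'_i))_i$ with $\psi$ constant on each cube. Then
$$d_k(\varphi(u))\le|u-\pi_ku|+C_r\sqrt m\,2^{-k/r}.$$
Summing with weights $2^{k/2}$ over $k\le k_*$ proves (11).

**The case $r=2$: subspaces.** All dyadic squares below are half-open subsquares of $[0,1)^2$, and their dilates are half-open in the same way. Fix $u\in U$, and let $\mu$ be the empirical measure of $u_1,\dots,u_m$.

We use an adaptive partition of the kind introduced by Birman and Solomjak [6]. Starting from $[0,1)^2$, split a square $Q$ into four whenever $\mu(3Q)|Q|>4^{-k}$. Call the resulting partition $\mathcal P_k(u)$.

The numbers $\mu(3Q)$ sum to at most 9 at each scale. So at most $\min\{4^j,9\cdot4^{k-j}\}$ squares of side $2^{-j}$ are split. The resulting quadtree has at most $C2^k$ nodes, and there are at most $2^{C2^k}$ such trees.

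For every such partition and every $u'\in U_k$, put into $\mathcal E_k$ the space of vectors $(\psi(u'_i))_i$ with $\psi$ affine on each cell. These families satisfy the hypotheses of Lemma A.1 with a universal $a$.

**Approximation.** Fix $\varphi$. Let $a_Q$ be its best affine approximation in $L^2(3Q)$, with respect to Lebesgue measure. By equivalence of norms on affine functions, $|\nabla a_Q|\le C$, and $|\varphi-a_Q|\le C\ell(Q)$ on $3Q$. We claim that for $x\in3Q\cap[0,1)^2$,
$$|\varphi(x)-a_Q(x)|\le C\sum_{R\ni x,\ \ell(R)\le\ell(Q)}\ell(R)\beta(R).\tag{12}$$

To see this, list the squares in the sum as $R_0\supset R_1\supset\cdots$. We have $R_0\subset3Q\subset5R_0$, so $\|\varphi-a_Q\|_{L^2(R_0)}\le\ell(R_0)^2\beta(R_0)$. Likewise $\|\varphi-a_{R_j}\|_{L^2(R_j)}\le\ell(R_j)^2\beta(R_j)$ for every $j$.

Equivalence of norms on affine functions then gives
$$|a_Q(x)-a_{R_0}(x)|\le C\ell(R_0)\beta(R_0)$$
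and
$$|a_{R_j}(x)-a_{R_{j+1}}(x)|\le C\big(\ell(R_j)\beta(R_j)+\ell(R_{j+1})\beta(R_{j+1})\big).$$
Since $a_{R_j}(x)\to\varphi(x)$, summing proves (12).

Now take $u'=\pi_ku$, and let $\psi=a_Q$ on each $Q\in\mathcal P_k(u)$. Fix $i$, and let $Q$ be the cell containing $u'_i$.

If $u_i\notin3Q$, then $|u_i-u_i'|\ge\ell(Q)$, and so $|\varphi(u_i)-\psi(u_i')|\le C|u_i-u'_i|$.

If $u_i\in3Q$, this error is at most $C|u_i-u'_i|+|\varphi(u_i)-a_Q(u_i)|$. In that case every square $R$ in (12) lies in $3Q$. Since $Q$ was not split, $0<\mu(R)|R|\le4^{-k}$.

For $l\ge0$, define
$$\mathcal R_l=\{R:4^{-l-1}<\mu(R)|R|\le4^{-l}\},\qquad t_l^2=\sum_{R\in\mathcal R_l}\sqrt{\mu(R)|R|}\;\beta(R)^2 .$$
The squares in $\mathcal R_l$ are disjoint, because passing to a child divides $\mu(R)|R|$ by at least 4. Hence $\sum_{R\in\mathcal R_l}\ell(R)\beta(R)\mathbf 1_R$ has $L^2(\mu)$ norm at most $2^{-l/2}t_l$. It follows that
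$$d_k(\varphi(u))\le C|u-\pi_ku|+C\sqrt m\sum_{l\ge k}2^{-l/2}t_l.\tag{13}$$

**Summation.** For $s>0$, the maximal dyadic squares with $\mu(R)>s^2|R|$ are disjoint, and their total area is at most $\min\{1,s^{-2}\}$. Applying (4) inside each of them,
$$\sum_lt_l^2=\int_0^\infty\sum_{R:\ \mu(R)>s^2|R|}\beta(R)^2|R|\;ds\le C\int_0^\infty\min\{1,s^{-2}\}\,ds\le C .$$
By Cauchy–Schwarz,
$$\sum_{k\le k_*}2^{k/2}\sum_{l\ge k}2^{-l/2}t_l\le C\sum_l\min\{1,2^{(k_*-l)/2}\}\,t_l\le C\sqrt{k_*+1}.$$
This bound holds for every $u$ and every $\varphi$. Combining it with (13), (3) and Lemma A.1 proves (11). ∎
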